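# Finite Axiomatizability for Nested Modal Fixpoint Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Santocanale and Venema proved that basic modal logic, extended with finitely many flat fixpoint connectives, always has a finite complete axiomatization in its own language. We study the same problem for *nested* connectives, where the formula defining a connective may use earlier ones. An axiomatization consists of axioms and rules that apply under all substitutions, without side conditions.

The theorem survives if the connectives are alternation-free. It also survives if they are deterministic, in which case the Kozen–Park rules are complete at any alternation depth.

Our main result is that it fails in general. There is a logic with just two fixpoint connectives, a flat one and a constant of alternation depth two, that has no finite axiomatization, even with rules that are merely admissible. Every finite list of nested connectives extends to one with the same property. Finally, it is undecidable whether a given finite list has a finitely axiomatizable logic.

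**Keywords.** fixpoint logic, modal μ-calculus, finite axiomatizability, admissible rule, undecidability

## 1 Introduction

Start from the language of basic modal logic, pick a formula $\gamma(x,\vec p)$ that is positive in $x$, and add a connective $\sharp(\vec p)$ denoting $\mu x.\gamma$ or $\nu x.\gamma$. Repeat this step finitely often, each time taking $\gamma$ from the language obtained so far. We call the resulting list $\Gamma$ of connectives a *nested signature*, and write $\mathcal L_\sharp(\Gamma)$ for its language. The signature is *flat* if every $\gamma$ is a basic modal formula.

The connectives of CTL are flat. The fairness modality $\nu x.\mathsf{EF}(p\wedge\Diamond x)$ needs a second step, and Streett's repeat operator [16], applied to a fixed program, needs finitely many. Every formula of the modal μ-calculus belongs to some $\mathcal L_\sharp(\Gamma)$. These languages are the finitely generated fragments of the μ-calculus that are closed under subformulas.

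We ask whether the validities of such a language can be derived, without leaving it, from finitely many principles.

**Definition 1.1.** A *rule* is an expression $\varphi_1,\dots,\varphi_n/\varphi_0$ with $n\ge0$ and all $\varphi_i\in\mathcal L_\sharp(\Gamma)$. It may be applied under any substitution. We call $\Gamma$ *finitely axiomatizable* if some finite set of rules derives exactly the formulas of $\mathcal L_\sharp(\Gamma)$ that are valid on Kripke models.

The rules need not preserve truth in individual models. They only have to be *admissible*: if a substitution makes the premises valid, it makes the conclusion valid. Rules with side conditions, such as the freshness of a variable, fall outside the definition.

The obvious candidate is the Kozen–Park system $\mathbf K_\sharp(\Gamma)$. For each least fixpoint connective it adds to $\mathbf K$ the axiom $\gamma(\sharp(\vec p),\vec p)\to\sharp(\vec p)$ and the rule $\gamma(y,\vec p)\to y\,/\,\sharp(\vec p)\to y$. Greatest fixpoints are treated dually. For the full μ-calculus these principles were proposed by Kozen [10] and proved complete by Walukiewicz [18], but his derivations may leave a given fragment.

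Santocanale and Venema [14] obtained two general results for flat signatures. The system $\mathbf K_\sharp(\Gamma)$ is complete if conjunctions are suitably restricted. Without any restriction, an effectively given finite extension of it is complete. Results of the first kind have since been proved for coalgebraic logics by Schröder and Venema [15] and for converse modalities by Enqvist [8]. Ghilardi and van Gool [9] proved one for a particular nested signature, fair CTL.

We first extend the positive results beyond flatness (Theorems 3.2 and 3.3; the two classes are defined in Section 2).

> Every alternation-free signature is effectively finitely axiomatizable. For every deterministic signature, $\mathbf K_\sharp(\Gamma)$ is complete.

One might now expect a better construction to handle all nested signatures. Our main results, Theorems 5.4 and 5.6, rule this out.

> Some signature with two connectives, of alternation depth two, is not finitely axiomatizable. Every nested signature extends to one that is not finitely axiomatizable.

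> Finite axiomatizability of nested signatures is undecidable.

Both numbers in the first statement are the least possible. The property is not monotone either: along a suitable increasing chain of signatures it is lost and regained infinitely often (Corollary 5.5).

The counterexample rests on the following idea. Several tokens travel through a sequence of finite gadgets, each under its own constraint, and a constant $\natural$ says that a token can travel forever. If every gadget has a path open to all tokens, then one of them survives. Which one does depends on distances modulo a large prime, and the other connectives cannot measure these. Moreover, a bounded number of formulas cannot certify that a large gadget has a common path. So we can declare $\natural$ false on a cycle of gadgets without any rule of bounded size noticing.

Several ingredients have a history. The rule in Section 3.1 is essentially that of [14], which derives from the subset construction of Arnold and Niwiński [1]. Our completeness proof for it combines the atoms of Kozen and Parikh [11] with the breakpoints of Miyano and Hayashi [12]. Section 3.2 is a variant of Kozen's argument for aconjunctive formulas [10], arranged so that it needs no new connectives. Primes obstruct finite bases already in Conway's work on regular expressions [6], and our use of Ramsey's theorem goes back to Büchi [3]. The undecidability proof follows the pattern of Chagrov's reductions [5, Ch. 17], and borrows from Wolter and Zakharyaschev [19] the idea of a substitution that selects the first defect.

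**Overview of the paper.** Section 2 collects background on signatures and games, and Section 3 proves the two completeness results. Section 4 defines the counterexample. In Section 5 we derive the negative results from two propositions, which are proved in Sections 6 and 7.

## 2 Preliminaries

### Nested signatures

We work with one modality. Formulas of the μ-calculus are in negation normal form, and no variable is bound twice or is both bound and free. We write $\mathrm{ite}(\psi,\varphi_1,\varphi_2)$ for $(\psi\wedge\varphi_1)\vee(\neg\psi\wedge\varphi_2)$.

Replacing connectives by their definitions turns a formula of $\mathcal L_\sharp(\Gamma)$ into a μ-formula, its *expansion*. Positivity refers to expansions, and we identify a connective with its expansion $\delta(\vec p)$. Conversely, a finite set of μ-formulas *generates* a nested signature, with one connective for each fixpoint subformula. The arguments of this connective are the free variables of the subformula.

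For a subformula $\chi$ of $\delta$, the *closure formula* $\hat\chi(\vec p)$ is obtained by successively replacing the bound variables of $\delta$ that are free in $\chi$ by their fixpoint formulas. If $\delta$ is a connective of $\Gamma$, then each of its fixpoint subformulas is an instance of a connective of $\Gamma$ or of the dual of one. We may therefore regard $\hat\chi$ as a formula of $\mathcal L_\sharp(\Gamma)$ that uses no connective later than $\delta$.

**Definition 2.1.** A signature is *alternation-free* if, within each connective, no μ-variable is free in a ν-subformula and no ν-variable is free in a μ-subformula.

A μ-formula is *deterministic* if it is guarded and belongs to the grammar
$$\varphi::=\top\mid\bot\mid p\mid\neg p\mid x\mid \mathrm{ite}(p,\varphi,\varphi)\mid\Diamond\varphi\mid\Box\varphi\mid\mu x.\varphi\mid\nu x.\varphi ,$$
where the letters $p$ are never bound. A signature is *deterministic* if it is generated by deterministic formulas.

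**Example 2.2.** Let $L$ be an ω-regular language of sequences of valuations. The property "some path from here is labelled by a word of $L$" is expressed by a deterministic formula. Take a deterministic parity automaton for $L$ [17]. Give each state an equation that distinguishes cases on the current letter and continues with $\Diamond x_{q'}$, where $q'$ is the next state. Solving these equations by substitution, in the order of their priorities [1], gives the formula. Regular languages of finite words are treated likewise, with least fixpoints and with $\top$ upon acceptance. In particular, any finitely many modalities of CTL* are definable in a deterministic signature.

**Lemma 2.3.** *Suppose that the connectives of $\Gamma$ are definable in $\mathcal L_\sharp(\Gamma')$, and conversely. If $\Gamma$ is finitely axiomatizable, then so is $\Gamma'$.*

*Proof.* The definitions induce translations $t:\mathcal L_\sharp(\Gamma)\to\mathcal L_\sharp(\Gamma')$ and $t'$ in the other direction. Both preserve meaning and commute with substitution. Take $\mathbf K$, the $t$-images of the given rules, and, for each connective of $\Gamma'$, its congruence rule and the axiom $\sharp(\vec p)\leftrightarrow tt'\sharp(\vec p)$. All these rules are admissible. If $\varphi$ is valid, translating a derivation of $t'\varphi$ gives one of $tt'\varphi$. The remaining rules prove $\varphi\leftrightarrow tt'\varphi$. ∎

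### Games and contexts

The evaluation game of $\delta$ on a model is a parity game between $\exists$ and $\forall$, with positions $(v,\chi)$. Player $\exists$ wins from $(v,\chi)$ iff $\hat\chi$ holds at $v$. She wins an infinite play iff its highest recurring priority is even. Both players have positional strategies that win throughout their winning regions [7]. We say that $\delta$ has *size at most* $s$ if it has at most $s$ subformulas and its priorities are below $s$.

**Lemma 2.4.** *Let $X$ be a set of points. Stop the game whenever a modal move enters $X$, and award the play to the true winner of the position reached. This changes no winners. Hence the closure formulas true outside $X$ are determined by the model outside $X$, its edges into $X$, and the closure formulas true at the targets of those edges.*

*Proof.* A winning strategy never leaves the winning region of its owner, so it also wins the stopped game. ∎

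A *context* is a model with a *root* and one additional point, the *exit*, which has neither successors nor a valuation. We obtain the context $CD$ by identifying the exit of $C$ with the root of $D$. We obtain the model $C^\circlearrowleft$ by identifying the exit of $C$ with its own root.

Let $\delta$ have size at most $s$, and let $T$ be a set of pairs $(\chi,c)$ of a subformula and a priority. The *$T$-game* on $C$ is the evaluation game with a record $c$ of the highest priority met so far, initially $0$. A play reaching the exit with formula $\chi$ is won by $\exists$ iff $(\chi,c)\in T$. This is a parity game with at most $s^2$ positions over each point.

The *behaviour* of $C$ is the set of pairs $(\chi,T)$ such that $\exists$ wins the $T$-game starting at the root with $\chi$. We write $C\sim D$ for equality of behaviours. There are at most $2^{s\cdot 2^{s^2}}$ behaviours.

**Lemma 2.5.**

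1. *The relation $\sim$ is a congruence for composition.*
2. *Redirect each edge into the exit of $C$ to the root of one of the contexts $D_1,\dots,D_r$, which share an exit. If $D_j\sim D$ for all $j$, then the result is equivalent to $CD$.*
3. *If $C\sim D$, then the same closure formulas hold at the roots of $C^\circlearrowleft$ and $D^\circlearrowleft$.*

*Proof.* Given $T$, put $T_c=\{(\chi,c')\mid(\chi,\max(c,c'))\in T\}$. Let $T'$ consist of the pairs $(\chi,c)$ such that $(\chi,T_c)$ is in the behaviour of $D$. Then $\exists$ wins the $T$-game on $CD$, or on the context of part 2, iff she wins the $T'$-game on $C$. This proves parts 1 and 2.

For part 3, consider the following game. At $\chi$, player $\exists$ names a set $T$ with $(\chi,T)$ in the behaviour. Then $\forall$ picks $(\chi',c)\in T$, the priority $c$ is emitted, and play continues at $\chi'$. A winning strategy for $\exists$ on $C^\circlearrowleft$ gives one in this game: she names the possible outcomes of the next passage through $C$. Conversely, a winning strategy here gives one on $C^\circlearrowleft$, by concatenating strategies for the $T$-games. ∎

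## 3 Two completeness results

### 3.1 Alternation-free signatures

Let $\delta(\vec p)$ be an alternation-free connective. Let $Q$ consist of the subformulas of $\delta$ and of the normal form of $\neg\delta$, with bound variables renamed apart. The moves of the evaluation game define a graph on $Q$, in which no strongly connected component contains variables of both kinds. Let $Z$ be the union of the components that contain a μ-variable.

For $q\in Q$, let $t_q$ describe the ways in which $\exists$ can win the part of the game that precedes the next modal move. It is a disjunction of conjunctions of literals and of formulas $\Diamond q'$, $\Box q'$, with $q'$ reachable from $q$.

The evaluation game can now be played in rounds. At $(v,q)$, player $\exists$ picks a disjunct of $t_q$ whose literals hold at $v$. Then $\forall$ picks a modal conjunct, and the appropriate player picks a successor. An infinite play is lost by $\exists$ iff it eventually stays in $Z$.

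For $S\subseteq Q$ put $\hat S=\bigwedge_{q\in S}\hat q$. Take a variable $y_S$ for each nonempty $S\subseteq Z$, and put $y_\varnothing=\top$. Choosing one disjunct from each $t_z$ with $z\in S$ gives a conjunction $\lambda\wedge\bigwedge_{q\in B}\Box q\wedge\bigwedge_{q\in D}\Diamond q$, where $\lambda$ collects the literals. Let $\sigma_S$ be the disjunction, over all these choices, of
$$\lambda\wedge\Box(\hat B\wedge y_{B\cap Z})\wedge\bigwedge_{q\in D}\Diamond(\hat q\wedge y_{(B\cup\{q\})\cap Z}).\tag{1}$$

**Definition 3.1.** The system $\mathbf K^{\mathrm{af}}_\sharp(\Gamma)$ adds to $\mathbf K$, for each connective, the axioms $\hat q\to\hat t_q$ for $q\in Q$, and the rules
$$\frac{\{\sigma_{S'}\to y_{S'}\mid\varnothing\ne S'\subseteq Z\}}{\hat S\to y_S}\qquad(\varnothing\neq S\subseteq Z).$$
Here $\hat t_q$ is $t_q$ with each $q'$ replaced by $\hat q'$.

**Theorem 3.2.** *If $\Gamma$ is alternation-free, then $\mathbf K^{\mathrm{af}}_\sharp(\Gamma)$ is sound and complete.*

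*Proof.* The axioms are valid. Suppose that the premises of the rule hold throughout a model, and fix a positional winning strategy for $\exists$. From a winning position $(v,z)$, the plays that follow this strategy and stay in $Z$ form a well-founded tree. Rank the position by the height of that tree. If $\hat S$ holds at $v$, then induction on the largest rank of $(v,z)$, for $z\in S$, shows that the disjunct (1) selected by the strategy holds at $v$. Hence so does $y_S$.

For completeness, let $\varphi$ be consistent. We may assume that it contains a fixpoint connective. List its subformulas $\delta_i(\vec\psi_i)$ in cyclic order, with associated sets $Q_i$ and $Z_i$. Formulas belonging to $\delta_i$ are read with $\vec\psi_i$ substituted for $\vec p$. Let $\Sigma$ consist of the subformulas of $\varphi$ and all the formulas $\hat q$. An *atom* is a consistent conjunction containing each member of $\Sigma$ or its negation.

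Fix $i$. For nonempty $S\subseteq Z_i$, put $y^0_S=\bot$, and let $y^{n+1}_S$ be the disjunction of the atoms consistent with $\sigma_S(\vec y^{\,n})$. These sequences increase and stabilize, and their limits provably satisfy the premises of the rule. So every atom $a$ implying $\hat S$ is consistent with some $\sigma_S(\vec y^{\,n})$. Call the least such $n$ the *rank* of $(a,i,S)$.

We build a model on the triples $(a,i,S)$ with $S\subseteq Z_i$ and $a$ implying $\hat S$. The valuation is read off from $a$. For each triple we choose a maximal consistent set $U$ containing $a$, and define successors as follows.

- If $S=\varnothing$, then $U$ is arbitrary. For each atom $a'$ with $\Diamond a'\in U$ there is a successor $(a',i+1,S')$, where $S'$ consists of all $z\in Z_{i+1}$ such that $a'$ implies $\hat z$.
- If $S\ne\varnothing$ and the rank is $n$, then $U$ contains a disjunct (1) of $\sigma_S(\vec y^{\,n})$. For each atom $a'$ with $\Diamond a'\in U$ there is a successor $(a',i,B\cap Z_i)$. For each $q\in D$ there is also a successor $(a',i,(B\cup\{q\})\cap Z_i)$, where $\Diamond a'\in U$ and $a'$ witnesses the corresponding diamond of (1).

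In both cases the atoms of the successors are exactly the $a'$ with $\Diamond a'\in U$. In the second case each successor has an empty third component or a smaller rank. So on every infinite path the third component is empty infinitely often.

We show by induction that a subformula of $\varphi$ holds at a triple iff its atom implies it. The only nontrivial case is $\delta_i(\vec\psi_i)$. Since $Q_i$ contains both $\delta_i$ and its negation, it suffices to show that $\exists$ wins from $q\in Q_i$ whenever the atom implies $\hat q$.

At a triple $(a,i,S)$ with $q\in S$, she plays the disjunct and the witnesses chosen above. Elsewhere she plays any disjunct of $\hat t_q$ that lies in $U$, with any witnesses. She is never stuck. Suppose that a play eventually stays in $Z_i$. When the second component next becomes $i$, the current formula belongs to the third component, and by her strategy it does so forever after. But the third component must become empty, a contradiction. Thus $\varphi$ is satisfiable. ∎

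### 3.2 Deterministic signatures

We use the following result of Niwiński and Walukiewicz [13], in the finite form given by finite-memory determinacy [4]. Every unsatisfiable guarded μ-formula $\xi$ has a *regular refutation*. This is a finite graph whose nodes carry sets of subformulas of $\xi$ and are reachable from a node carrying $\{\xi\}$. A node without successors contains $\bot$ or a pair $p,\neg p$. The edges leaving any other node perform one of these steps:

- replace a conjunction by its two conjuncts;
- replace a disjunction by one disjunct, with an edge for each;
- replace $\eta x.\alpha_x$ by $\alpha_x$, where $\eta\in\{\mu,\nu\}$;
- *regenerate* $x$, that is, replace it by $\alpha_x$;
- for one formula $\Diamond\psi$ in the set, pass to $\psi$ and all $\psi'$ with $\Box\psi'$ in the set.

Every infinite path carries a trace of formulas on which the outermost variable regenerated infinitely often is a μ-variable.

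**Theorem 3.3.** *If $\Gamma$ is deterministic, then $\mathbf K_\sharp(\Gamma)$ is sound and complete.*

*Proof.* Soundness is clear. As usual, the system derives congruence, monotonicity in positive arguments, the fixpoint equivalences, and the Kozen–Park principles for dual connectives. Call a formula *refutable* if its negation is derivable.

Let $\xi$ be the expansion of an unsatisfiable formula, where $\neg\mathrm{ite}(\psi,\varphi_1,\varphi_2)$ is normalized as $\mathrm{ite}(\psi,\neg\varphi_1,\neg\varphi_2)$. Then $\xi$ is guarded. Each conjunction in $\xi$ has a conjunct in which no bound variable of $\xi$ is free. We fix one and call it the *side conjunct*. Order the bound variables linearly, outer ones first.

Take a regular refutation of $\xi$, and refine it so that its nodes carry lists without repetitions. Along an edge, the successors of the formulas keep their order, except that a side conjunct goes to the end. Later duplicates are deleted. The graph remains finite. An edge *keeps position $i$* if the $i$th formula of its target is a successor of the $i$th formula of its source. A formula untouched by a step counts as its own successor.

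A trace enters side conjuncts only finitely often, since it can never leave one. After that its position cannot increase. So every infinite trace eventually stays at one position.

An *environment* $\rho$ gives, for each position $i$, a partial map $\rho_i$ from μ-variables to $\mathcal L_\sharp(\Gamma)$. We obtain $\psi[\rho_i]\in\mathcal L_\sharp(\Gamma)$ by replacing each bound variable $x$ of $\xi$ that is free in $\psi$ by $\rho_i(x)$ if this is defined, and by $(\eta x.\alpha_x)[\rho_i]$ otherwise.

For a node $w=(\psi_1,\dots,\psi_n)$ put $w[\rho]=\bigwedge_i\psi_i[\rho_i]$. For an edge $e$ leaving $w$, let $e[\rho]$ be the conjunction of the formulas $\psi[\rho_i]$, for all $i$ and all successors $\psi$ of $\psi_i$ along $e$. There is one exception: if $e$ regenerates $x\in\operatorname{dom}\rho_i$ at position $i$, that conjunct is $\rho_i(x)$.

Call $\rho$ *adapted* to a subgraph $(W,C)$ if, whenever $x\in\operatorname{dom}\rho_i$:

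(a) each edge of $C$ keeps position $i$, and regenerates there neither $x$ nor a variable preceding $x$;

(b) no node of $W$ has $\mu x.\alpha_x$ at position $i$;

(c) $\vdash\rho_i(x)\to x[\varnothing]$.

Two facts follow for such $\rho$. The first uses (b), $\mathbf K$ and the fixpoint equivalences. The second uses (a), (c) and monotonicity.

(i) If $w\in W$ and $e[\rho]$ is refutable for all edges $e$ leaving $w$, then $w[\rho]$ is refutable.

(ii) If $e\in C$ has target $w'$, then $\vdash e[\rho]\to w'[\rho]$.

**Claim.** *Let $\rho$ be adapted to $(W,C)$. If $e[\rho]$ is refutable for every edge $e\notin C$ with source in $W$, then $w[\rho]$ is refutable for every $w\in W$.*

We use induction on $|W|+|C|$. If $C$ is empty, apply (i). If the subgraph is not strongly connected, treat its components in reverse topological order, using (ii) for the edges between them.

Otherwise, repeat forever a closed walk through all edges of $C$. Its bad trace gives a position $i$ kept by all these edges, such that the first variable $x$ regenerated at position $i$ in $C$ is a μ-variable. By (a), $x$ comes after every variable in $\operatorname{dom}\rho_i$. The formula $\mu x.\alpha_x$ does not occur at position $i$ in $W$, since a trace can return to it only by regenerating an outer variable.

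Let $E\subseteq C$ be the set of edges regenerating $x$ at position $i$. For $e\in E$ with source $(\psi_1,\dots,\psi_n)$, put $c_e=\bigwedge_{j\ne i}\psi_j[\rho_j]$. Define
$$y=x[\rho_i]\wedge\bigwedge_{e\in E}\neg c_e ,$$
and extend $\rho$ to $\rho'$ by $\rho'_i(x)=y$. Then $\rho'$ is adapted to $(W,C\setminus E)$. For $e\in E$, the formula $e[\rho']=c_e\wedge y$ is refutable. For $e\notin C$, monotonicity gives $\vdash e[\rho']\to e[\rho]$. By induction, $w[\rho']$ is refutable for all $w\in W$.

As in (ii), $c_e\wedge\alpha_x[\rho'_i]$ implies $w'[\rho']$, where $w'$ is the target of $e\in E$. So $\vdash\alpha_x[\rho'_i]\to\neg c_e$. Monotonicity also gives $\vdash\alpha_x[\rho'_i]\to x[\rho_i]$. Thus $y$ is provably a prefixpoint, and the induction rule yields $\vdash x[\rho_i]\to y$. Hence $w[\rho]$ and $w[\rho']$ are provably equivalent, which proves the Claim.

Applied to the whole graph and the empty environment, the Claim refutes $\xi$. ∎

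## 4 The counterexample

Fix a nested signature $\Gamma_0$, possibly empty.

### Step 1: the base signature

We use the flat connective
$$\flat(p_1,p_2,p_3,q)=\mu y.\;q\vee(p_1\wedge\Diamond\Diamond y)\vee(p_2\wedge\Diamond\Diamond(p_3\wedge y)).$$
It defines reachability by $\mathsf{EF}q=\flat(\top,\bot,\bot,q\vee\Diamond q)$. We put $\mathsf{AG}=\neg\mathsf{EF}\neg$.

The *override* $\delta^\circ$ of a μ-formula $\delta$ is obtained by recursively replacing each $\Diamond\chi$ by $\Diamond\,\mathrm{ite}(g,r_\chi,\chi^\circ)$, and likewise for $\Box$. Here $g$ and the $r_\chi$ are new variables. The game of $\delta^\circ$ is that of $\delta$, stopped when a modal move enters $g$, with the winner given by the $r_\chi$.

We recover $\delta$ by setting $g=\bot$. A second override, with variables $g'$ and $r'_\chi$, is an instance of the first: substitute $g\vee g'$ for $g$, and $\mathrm{ite}(g',r'_\chi,r_\chi)$ for $r_\chi$.

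Let $\Delta$ be the signature generated by the overrides of $\flat$ and of the connectives of $\Gamma_0$. Every connective of $\Delta$ is itself an override. So $\mathcal L_\sharp(\Delta)$ defines $\flat$, the connectives of $\Gamma_0$, and $\delta^\circ$ for each $\delta\in\Delta$.

Let $s$ bound the sizes of $\Diamond p$ and of the connectives of $\Delta$. Put $b=2^{s\cdot2^{s^2}}$, and fix a prime $k>b$. We call the numbers $\ell\in\{0,\dots,k-1\}$ *lanes*.

### Step 2: the constant $\natural$

We need $3k+2$ *labels*, named $\mathsf{gate}_\ell$, $\mathsf{in}_\ell$, $\mathsf{out}_\ell$, $\mathsf{end}$ and $\mathsf{reset}$. Number them $0,\dots,L$, and let label $j$ be the variable-free formula
$$\Diamond(\Diamond^j\top\wedge\Box^{j+1}\bot)\wedge\Diamond^{L+1}\top.\tag{2}$$

**Definition 4.1.** For $\ell\neq0$ put $\mathsf{next}_\ell(x)=\neg\mathsf{reset}\wedge\Diamond^{(\ell+1)\bmod k}x$. Put
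$$\mathsf{next}_0(x)=(\neg\mathsf{reset}\wedge\Diamond x)\vee\Big(\mathsf{reset}\wedge\bigvee_{j<k}\Diamond^jx\Big).$$
The constant $\natural$ is $\nu x.\gamma(x)$, where
$$\gamma(x)=\bigvee_{\ell<k}\Big(\mathsf{gate}_\ell\wedge\Diamond^{k-\ell}\,\flat\big(\textstyle\bigvee_{j\ne\ell}\mathsf{out}_j,\ \mathsf{out}_\ell,\ \mathsf{in}_\ell,\ \mathsf{end}\wedge\Diamond\mathsf{next}_\ell(x)\big)\Big).$$

A token in lane $\ell$ thus travels in double steps until it finds $\mathsf{end}$. Its only constraint is that a step leaving $\mathsf{out}_\ell$ must arrive at $\mathsf{in}_\ell$. At the next gate its lane increases by one modulo $k$. At a reset gate only lane $0$ survives, and it may continue in any lane.

### Step 3: the gadgets

Fix a frame $K$. It may be empty, and matters only in Section 5.2. The *floor* consists of $K$ and two chains,
$$t_L\to\dots\to t_0\qquad\text{and}\qquad o_1\to\dots\to o_{k+1},$$
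where $o_{k+1}$ also sees itself and every point of $K$.

The other points of our gadgets are called *main*. Each main point sees $o_1$. We give it label $j$ by adding an edge to $t_j$, and by (2) it then satisfies exactly the intended labels. No label holds at any $t_j$ or at $o_1,\dots,o_k$. So no floor point within distance $k$ of a main point has a label.

Fix $N\ge k$. A *hub* is a $k$-element subset of $\{1,\dots,N\}$. Let the word $B_i$ list the hubs containing $i$, and write $B_1\cdots B_N=w_1\cdots w_n$. Each hub occurs $k$ times in this word. We number its occurrences $0,\dots,k-1$.

**Definition 4.2.** The *gadget* $G$ is the context consisting of the floor and the points and edges of the walk
$$g_0,\dots,g_{k-1},\ e_0,w_1,e_1,\dots,w_n,e_n,\ \text{exit}.$$
The points $g_\ell$ and $e_j$ are all distinct, whereas the occurrences of a hub are one and the same point. The root is $g_0$. We label $g_\ell$ with $\mathsf{gate}_\ell$ and $e_n$ with $\mathsf{end}$. If $w_j$ is occurrence $\ell$ of its hub, we label $e_{j-1}$ with $\mathsf{out}_\ell$ and $e_j$ with $\mathsf{in}_\ell$.

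We call this walk the *spine* and write it as $v_0,\dots,v_h$, with $v_h$ the exit. The spine is open to every lane. Let $\lambda_j$ be the conjunction of the labels of $v_j$, and put
$$\xi_N=\Big(q_0\wedge\mathsf{AG}\bigwedge_{j<h}\big(q_j\to\lambda_j\wedge\Diamond q_{(j+1)\bmod h}\big)\Big)\to\bigvee_{\ell<k}\Diamond^\ell\natural .$$

**Lemma 4.3.** *The formula $\xi_N$ is valid.*

*Proof.* The antecedent gives an infinite path $u_0u_1\cdots$ such that $u_j$ satisfies $\lambda_{j\bmod h}$. Choose lanes $\ell_i$ so that $\ell_i=0$ if $u_{(i+1)h}$ satisfies $\mathsf{reset}$, and $\ell_{i+1}\equiv\ell_i+1 \pmod k$ otherwise. To do so, count backwards from each reset, and count forwards from any value once no reset remains.

Let $X=\{u_{ih+\ell_i}\mid i\in\omega\}$. Following the path shows that $X\subseteq\gamma(X)$. So $\natural$ holds at $u_{\ell_0}$. ∎

### Step 4: a twisted semantics

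For $m\ge2$, let $F_m=(G_mG_{m-1}\cdots G_1)^\circlearrowleft$. The $G_i$ are copies of $G$, and the root of $G_m$ alone is labelled $\mathsf{reset}$. Whenever we compose contexts we identify their floors, which is harmless by bisimulation invariance. The variable $q_j$ holds exactly at the copies of $v_j$, and all other variables are false.

An *$m$-model* is a model having $F_m$ as a generated submodel. *Twisted truth* on an $m$-model, written $\Vdash$, is defined like ordinary truth $\models$, with one change: $\natural$ denotes the largest set $X\subseteq\gamma(X)$ that contains no main point of $F_m$.

The game for $\natural$ changes only at main points, so Lemma 2.4 remains available. At a point from which no main point is reachable, twisted and ordinary truth agree.

**Definition 4.4.** A formula is *robust* if, for all sufficiently large $m$, it is twisted-true at every point of every $m$-model.

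The formula $\xi_N$ is not robust. Its antecedent holds at the root of $G_m$. But $\natural$ is twisted-false at main points and at unlabelled points, so its consequent fails there.

## 5 Non-finite axiomatizability and undecidability

### 5.1 The main theorem

Call a connective *silent over $K$* if, in every frame with $K$ as a generated subframe and for all values of its arguments, it is false at each point from which all of $K$ is reachable.

**Theorem 5.1.** *Let $\Gamma$ be a nested signature consisting of $\Delta$, then any number of connectives silent over $K$, and finally $\natural$. Then $\Gamma$ is not finitely axiomatizable.*

The proof rests on two propositions about such a signature. The first says that, as far as a bounded set of formulas can tell, the twisted semantics is that of an ordinary model.

**Proposition 5.2.** *Let $\Sigma\subseteq\mathcal L_\sharp(\Gamma)$ be finite and closed under subformulas, and let $N$ be large enough in terms of $\Sigma$. Then for every substitution $\sigma$ and all sufficiently large $m$ there are a model $M$ and a surjection $f:M\to F_m$ such that*
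$$M,u\models\psi\iff F_m,f(u)\Vdash\sigma\psi\qquad\text{for all }\psi\in\Sigma,\ u\in M.$$
*The frame of $M$ consists of the floor, as a generated subframe, and further points called main. The map $f$ is the identity on the floor and sends main points to main points.*

It is essential that $N$ does not depend on $\sigma$.

**Proposition 5.3.** *For each admissible rule and all sufficiently large $N$, every instance of the rule with robust premises has a robust conclusion.*

*Proof of Theorem 5.1.* The rules of a finite axiomatization are admissible. Choose $N$ large enough for all of them. By Proposition 5.3, every derivable formula is robust. But $\xi_N$ is valid and not robust. ∎

**Theorem 5.4.** *Every nested signature extends to one that is not finitely axiomatizable. Some signature consisting of one flat connective and one constant of alternation depth two is not finitely axiomatizable.*

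*Proof.* Apply Theorem 5.1 without silent connectives. By Lemma 2.3 we may add the connectives of $\Gamma_0$, since they are definable. If $\Gamma_0$ is empty, the signature is $(\flat^\circ,\natural)$. ∎

In $\flat^\circ$ and $\natural$, bound variables occur only under fixpoint binders, disjunctions, diamonds, and conjunctions with tests on letters or labels. Their evaluation games therefore amount to running a nondeterministic automaton along a path chosen by $\exists$. By Example 2.2, both are definable in a deterministic signature.

**Corollary 5.5.** *There is a chain $\Gamma^0\subseteq\Gamma^1\subseteq\cdots$ of nested signatures in which $\Gamma^i$ is finitely axiomatizable iff $i$ is even.*

*Proof.* Overrides of deterministic formulas are deterministic. So if $\Gamma_0$ is deterministic, then $\Delta$ and $\natural$ are definable in a larger deterministic signature. Alternate these two extensions, and apply Theorems 3.3 and 5.1 and Lemma 2.3. ∎

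We leave open whether every nested signature extends to a finitely axiomatizable one.

### 5.2 Undecidability

**Theorem 5.6.** *It is undecidable whether a given nested signature is finitely axiomatizable.*

*Proof.* By Berger's theorem [2], it is undecidable whether a finite set $\mathcal T$ of Wang tiles can tile $\mathbb N^2$. Given $\mathcal T$, use the method of (2) to form a separate family of labels: $\mathsf{cell}$, $\mathsf{right}$, $\mathsf{up}$, and one for each tile. Put
$$\langle\to\rangle\varphi=\Diamond(\mathsf{right}\wedge\Diamond(\mathsf{cell}\wedge\varphi)),\qquad\langle\uparrow\rangle\varphi=\Diamond(\mathsf{up}\wedge\Diamond(\mathsf{cell}\wedge\varphi)),$$
with duals $[\to]$ and $[\uparrow]$. Let the modal formula $A(q)$ say that, if $\mathsf{cell}$ holds, then:

- exactly one tile label holds;
- there are neighbours in both directions, and all of them carry matching tiles;
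- $\langle\to\rangle\langle\uparrow\rangle q$ implies $[\uparrow]\langle\to\rangle q$.

Define $\mathsf{on}(q)=\mathsf{AG}(\mathsf{cell}\to\mathsf{EF}\neg A(q))$.

Let $(\flat^\circ,\natural)$ be the signature of Theorem 5.4, and fix a deterministic signature $\Omega$ defining both its connectives. For each connective $\omega=\eta x.\gamma_\omega$ of $\Omega$, in order, put
$$\omega'(q,\vec p)=\eta x.(\mathsf{on}(q)\wedge\gamma'_\omega),$$
where $\gamma'_\omega$ is $\gamma_\omega$ with its connectives primed. Since $\mathsf{on}(q)$ passes to successors, $\omega'(q,\vec p)$ is equivalent to $\mathsf{on}(q)\wedge\omega(\vec p)$.

Let $\Gamma_{\mathcal T}$ consist of $\flat^\circ$, the primed connectives and $\natural$. It is computable from $\mathcal T$. We show that it is finitely axiomatizable iff $\mathcal T$ does not tile $\mathbb N^2$.

Suppose that there is a tiling. Let $K$ be the tiled grid, with its edges subdivided and with a chain attached to provide the labels. Then $A(q)$ holds throughout $K$ under every valuation. So $\mathsf{on}(q)$ fails wherever a cell of $K$ is reachable, and the primed connectives are silent over $K$. The prime $k$ depends only on $\Delta=(\flat^\circ)$, so Theorem 5.1 applies.

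Suppose that there is no tiling. By König's lemma some $n\times n$ square cannot be tiled. Let $\theta_1,\dots,\theta_r$ list the formulas $\langle\uparrow\rangle^jt$, where $j<n$ and $t$ is a tile label. Put $D_i=\mathsf{EF}\neg A(\theta_i)$.

In any model, every cell satisfies some $D_i$. Otherwise all $A(\theta_i)$ hold at all points reachable from some cell $c_{0,0}$. Choose a horizontal path of cells $c_{i,0}$, and from each of them a vertical path of cells $c_{i,j}$. If $t$ is the tile at $c_{i+1,j}$ and $j<n$, then $c_{i,0}$ satisfies $\langle\to\rangle\langle\uparrow\rangle^jt$. Using the last clause of $A$ a total of $j$ times, we find that $c_{i,j}$ satisfies $\langle\to\rangle t$. So the tiles at the $c_{i,j}$ match in both directions and cover the square, a contradiction.

Now put
$$\theta=\bigvee_i\Big(\theta_i\wedge D_i\wedge\bigwedge_{j<i}\neg D_j\Big).$$
We claim that $\mathsf{on}(\theta)$ is valid. The *index* of a cell is the least $i$ such that it satisfies $D_i$. The index cannot decrease when we pass to a reachable cell. Given a cell, move to a reachable cell of maximal index $i$. At all cells reachable from there, $\theta$ agrees with $\theta_i$, and one of these cells refutes $A(\theta_i)$. Since $A(q)$ inspects $q$ only at reachable cells, that cell also refutes $A(\theta)$. This proves the claim.

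It follows that $\omega(\vec p)$ is equivalent to $\omega'(\theta,\vec p)$. Thus $\Gamma_{\mathcal T}$ and $\Omega$ define each other's connectives. By Theorem 3.3 and Lemma 2.3, $\Gamma_{\mathcal T}$ is finitely axiomatizable. ∎

## 6 Replacing the twisted model

In this section we prove Proposition 5.2. We need two facts: formulas cannot count gadgets modulo $k$, and a bounded number of them cannot tell whether the spine reaches the exit.

### 6.1 Periodicity

**Lemma 6.1.** *For every $\varphi\in\mathcal L_\sharp(\Gamma)$ there are $t,d\ge1$, with $d$ not divisible by $k$, such that the following holds for all $m$. If $t\le i$ and $i+d<m$, then $\varphi$ has the same twisted values at corresponding points of $G_i$ and $G_{i+d}$ in $F_m$.*

*Proof.* We use induction on $\varphi$. Variables have the same values on all gadgets, while $\natural$ and the silent connectives are false at all main points. For finitely many formulas we get a common pair $(t,d)$ by taking the largest $t$ and the product of the $d$'s. This handles the Boolean cases.

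Let $\varphi=\delta(\vec\psi)$, where $\delta$ is $\Diamond p$ or belongs to $\Delta$, and let $(t,d)$ work for $\vec\psi$. Let $a_i$ be the set of closure formulas of $\varphi$ that are twisted-true at the root of $G_i$. For $1<i<m$, Lemma 2.4 shows that their values on $G_i$ are determined by $a_{i-1}$ and the values of $\vec\psi$ on $G_i$.

So the sequence $a_t,a_{t+d},a_{t+2d},\dots$, with indices below $m$, arises by iterating one map on a set of size at most $2^s$. Put $t'=t+2^sd$ and $d'=(2^s)!\,d$. Then $a_{t'}=a_{t'+d'}$ whenever $t'+d'<m$, so the pair $(t'+1,d')$ works for $\varphi$. The prime $k>2^s$ does not divide $d'$. ∎

### 6.2 Cutting the spine

The $i$th *mark* is the position on the spine of the point $e_j$ that immediately precedes the block $B_i$.

**Definition 6.2.** For marks $\alpha<\beta$, the context $G[\alpha,\beta]$ consists of copies $G^0,\dots,G^{k-1}$ of $G$ with a common exit, together with a *lasso* of distinct new points
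$$v'_0\to v'_1\to\dots\to v'_{\beta-1}\to v'_\alpha .$$
The root is $v'_0$. Each $v'_j$ is a copy of $v_j$ and has the same edges to the floor. If position $j$ is occurrence $\ell$ of a hub, then $v'_j$ also sees the copies in $G^\ell$ of the $k-1$ main successors of that hub other than $v_{j+1}$.

A valuation on $G$ induces one on $G[\alpha,\beta]$, by giving each copy the values of its original. The definition and the next lemma apply equally if the root of $G$ is labelled $\mathsf{reset}$.

**Lemma 6.3.** *Let $N$ be large enough in terms of $s$, $k$ and a number $I$. Consider $I$ formulas of size at most $s$, each with its own valuation on $G$. Then there are marks $\alpha<\beta$ such that, in every $T$-game of each formula, every position over $G[\alpha,\beta]$ has the same winner as the corresponding position over $G$.*

*Proof.* There are at most $I\cdot2^{s^2}$ games. Write their positions as $(v,z)$, where $z$ ranges over at most $s^2$ states. In each game fix positional winning strategies for both players. At each position where the winner moves, delete all moves but the chosen one. In the resulting *solution graph* the winner is constant along paths, and the highest priority on any cycle favours that winner.

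The *profile* of two marks $\alpha<\beta$ is the set of triples $(z,z',c)$ for which the solution graph has a path with these properties:

- it starts at $(v_\alpha,z)$ and ends with a modal move into $(v_\beta,z')$;
- its modal moves follow the spine from position $\alpha$ to position $\beta$;
- its highest priority is $c$.

Profiles of adjacent intervals compose as relations, taking the maximum of the priorities.

Colour each pair of marks by its profiles and by the winners at both its ends, in all games. The number of colours is bounded in terms of $s$ and $I$. For large $N$, Ramsey's theorem gives indices $i_1<\dots<i_{2k}$ whose marks form a homogeneous set. Let $\alpha$ and $\beta$ be the first two of these marks. In each game the common profile $P$ is idempotent.

**Claim.** *If $(z,z,c)\in P$, then $c$ favours the winner of $(v_\alpha,z)$.*

By homogeneity, the solution graph has a path along the spine that is in state $z$ at each of the $2k$ marks and has highest priority $c$ between consecutive ones. The hub $w=\{i_1,i_3,\dots,i_{2k-1}\}$ occurs in every odd-numbered segment of this path. Since $k>s^2$, the path enters $w$ twice in the same state. Between these two visits it is a cycle containing a whole segment. This cycle has highest priority $c$, which proves the Claim.

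The successors of a point of $G[\alpha,\beta]$ correspond bijectively to those of its original. On the closing edge of the lasso, $v'_\alpha$ stands for $v_\beta$. Transfer both strategies along these bijections. Since the winners at $v_\alpha$ and $v_\beta$ agree, each player stays in the copy of their winning region.

A play that uses the closing edge finitely often ends like a play on $G$, so it is won by the right player. Any other play yields triples $(z_j,z_{j+1},c_j)\in P$, one for each turn of the loop. Let $c=\limsup_j c_j$, and choose $j<j'$ with $z_j=z_{j'}$ and $\max(c_j,\dots,c_{j'-1})=c$. By idempotence $(z_j,z_j,c)\in P$. By the Claim, this play is also won by the right player. ∎

### 6.3 Proof of Proposition 5.2

Call $\delta(\vec\psi)\in\Sigma$ an *instance* if $\delta$ is $\Diamond p$ or belongs to $\Delta$. Choose $N$ by Lemma 6.3, with $I$ the number of instances. Given $\sigma$, each instance determines a valuation on $F_m$, which interprets $\vec p$ by the twisted values of $\sigma\vec\psi$. In this proof $\sim$ means equivalence for every instance.

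*Changing lengths.* Let $(t,d)$ be given by Lemma 6.1 for the $\sigma$-images of the arguments and closure formulas of all instances. Put $d'=b!\,d$, let $m>t+d'+1$, and consider
$$E=G_{t+d'}\cdots G_{t+1}.$$
For each instance, $E$ is the $b!$-th power of a context. By Lemma 2.5(1), the behaviours form a semigroup with at most $b$ elements. Hence $EE\sim E$. Moreover, the root and the exit of $E$ satisfy the same closure formulas in $F_m$.

It follows that the contexts
$$G_{m-1}\cdots G_{t+d'+1}\;E^j\;G_t\cdots G_1\qquad(j\ge1)$$
are all equivalent to $R=G_{m-1}\cdots G_1$. The prime $k$ does not divide $d'$. So for each lane $\ell$ we can choose one of them, say $R^\ell$, whose number of gadgets is congruent to $-\ell$ modulo $k$.

*The model.* Take marks $\alpha<\beta$ for $G_m$ from Lemma 6.3. In $G_m[\alpha,\beta]$, redirect the exit edge of each copy $G^\ell$ to the root of $R^\ell$, and let the contexts $R^\ell$ share their exit. Call the result $C$, and put $M=C^\circlearrowleft$. Let $f$ send each point to its original in $F_m$. A variable $y$ holds at $u$ iff $f(u)\Vdash\sigma y$.

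*The instances are preserved.* Fix an instance and pull its valuation back along $f$. Lemmas 6.3 and 2.5 give
$$C\sim G_m[\alpha,\beta]\,R\sim G_mR.$$
So the roots of $M$ and $F_m$ satisfy the same closure formulas. Now work backwards through each $R^\ell$, one gadget at a time. The exit of each gadget satisfies the same closure formulas as the exit of its original; between copies of $E$ this holds by periodicity. By Lemma 2.4, all points of the gadget then agree with their originals.

In particular, the roots of the $R^\ell$ agree with the root of $G_{m-1}$. Let $T$ consist of the pairs $(\chi,c)$ with $\hat\chi$ true there. Lemmas 2.4 and 6.3 now show that the points of $G_m[\alpha,\beta]$ also agree with their originals.

*The constant is false at main points.* Suppose that $X\subseteq\gamma(X)$ contains a main point of $M$. Unfolding $\gamma$ gives a token that travels from gate to gate forever. It meets a label at least every $k$ steps, so it never enters the floor. Hence it eventually starts along the lasso, in some lane $\ell'$.

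The lasso has no point labelled $\mathsf{end}$, so the token must leave it for some copy $G^\ell$. It does so by a double step from a point labelled $\mathsf{out}_\ell$ to a point not labelled $\mathsf{in}_\ell$. Therefore $\ell'\neq\ell$. The token then crosses $R^\ell$ and arrives at the reset gate in lane $\ell'-\ell\not\equiv0\pmod k$. There it cannot continue, a contradiction.

The proposition now follows by induction on $\psi\in\Sigma$. Variables and Boolean connectives are immediate, and instances have been treated above. The constant $\natural$ and the silent connectives are false at main points on both sides. On the floor they agree, since it is a generated subframe of both models. ∎

## 7 Admissible rules

For a rule that preserves truth in each model, Proposition 5.2 would essentially finish the proof. An admissible rule can only be used once its premises are valid. We therefore construct a substitution that makes them valid and reproduces the valuation of $M$.

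*Proof of Proposition 5.3.* Let the rule be $\varphi_1,\dots,\varphi_n/\varphi_0$. Let $\Sigma_0$ consist of its subformulas and $\natural$. Choose a finite subformula-closed set $\Sigma\supseteq\Sigma_0$ that contains the closure formulas $\hat\chi(\vec\psi)$ of each $\delta(\vec\psi)\in\Sigma_0$ with $\delta\in\Gamma$. Let $N$ be large enough for $\Sigma$.

Suppose that $\sigma\varphi_1,\dots,\sigma\varphi_n$ are robust. Take $m$ so large that they are twisted-true in all $m$-models and that Proposition 5.2 provides $M$ and $f$. By renaming, we may assume that no variable $y$ of the rule occurs in any of the formulas $\sigma y$.

For each main point $v$ of $F_m$ take a fresh variable. Let $a_v$ say that this variable is true and the other fresh ones are false. Put $\mathsf{named}=\bigvee_va_v$, and define a substitution $\pi$ by
$$\pi y=\mathrm{ite}(\mathsf{EF}\,\mathsf{named},\,y,\,\sigma y).$$
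Let $\mathrm{tp}_v$ be the conjunction of those members of $\Sigma$, and negations of members, whose $\sigma$-image is twisted-true at $v$. Put
$$\mathsf{good}=\mathsf{named}\wedge\mathsf{AG}\Big(\mathsf{EF}\,\mathsf{named}\to\bigvee_v(a_v\wedge\pi\,\mathrm{tp}_v)\Big).$$
A good point satisfies exactly one $a_v$, and we call $v$ its *name*. Every point reachable from a good point either is good or reaches no named point.

For any model $S$, form an $m$-model $S^*$ as follows. Delete the good points, add a disjoint copy of $F_m$, and redirect each edge that entered a good point to the name of that point. Let $u^*$ be the name of $u$ if $u$ is good, and $u$ itself otherwise.

**Claim 1.** *For each formula $\varphi$ there is a formula $\varphi^*\in\mathcal L_\sharp(\Gamma)$ such that, for all $S$ and $u$,*
$$S,u\models\varphi^*\iff S^*,u^*\Vdash\varphi.$$

Write $[\varphi]=\bigvee\{a_v\mid F_m,v\Vdash\varphi\}$. We put $\varphi^*=\mathrm{ite}(\mathsf{good},[\varphi],\varphi^\dagger)$, where $\varphi^\dagger$ has to be correct at the points that are not good. It is defined by recursion.

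- A variable is left unchanged. For a Boolean connective or $\Diamond$, apply the same connective to the starred arguments.
- If $\varphi=\delta(\vec\psi)$ with $\delta\in\Delta$, take $\delta^\circ(\vec\psi^{\,*})$ with $g=\mathsf{good}$ and $r_\chi=[\hat\chi(\vec\psi)]$. This belongs to the language by Step 1 of Section 4, and is correct by Lemma 2.4.
- If $\varphi=\natural$, take $\natural$. Its closure formulas are variable-free and lie in $\Sigma$. So their values at a good point are their twisted values at its name, and Lemma 2.4 applies.
- If the main connective of $\varphi$ is silent, take $\neg\mathsf{EF}\,\mathsf{good}\wedge\varphi$. If $u$ reaches a good point, then $u^*$ reaches all of $K$, and $\varphi$ is twisted-false there. Otherwise $u$ generates the same submodel in $S$ and in $S^*$, and twisted truth on it is ordinary truth.

This proves Claim 1. Define a substitution $\tau$ by $\tau y=(\sigma y)^*$.

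**Claim 2.** *For all $\psi\in\Sigma_0$, all $S$ and all $u$,*
$$S,u\models\tau\psi\iff S^*,u^*\Vdash\sigma\psi.$$

First let $u$ be good. Then $\tau y$ and $\pi y$ agree at every point reachable from $u$. At a good point with name $v$, both have the twisted value of $\sigma y$ at $v$. At the other points, both have the ordinary value of $\sigma y$. Since $u$ satisfies $\pi\,\mathrm{tp}_{u^*}$, the equivalence holds at $u$ for every $\psi$ in the larger set $\Sigma$.

At the remaining points we use induction on $\psi\in\Sigma_0$. Only fixpoint connectives need an argument. Their arguments agree outside the good points by the induction hypothesis, and their closure formulas agree at the good points by the previous paragraph. So Lemma 2.4 applies, with the good points of $S$ on one side and the main points of $S^*$ on the other. This proves Claim 2.

Every $S^*$ is an $m$-model, so Claim 2 shows that $\tau\varphi_1,\dots,\tau\varphi_n$ are valid. Since the rule is admissible, $\tau\varphi_0$ is valid.

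Finally, let $P$ be any $m$-model. Form $S$ by replacing the main points of $F_m$ with those of $M$, redirecting each edge from outside into a main point $v$ to some point of $f^{-1}(v)$. Make $a_v$ true exactly on $f^{-1}(v)$. Interpret the variables of the rule on the new points as in $M$, and leave the variables of the formulas $\sigma y$ unchanged on the old points.

On $M$, including its floor, $\pi y$ now has the value that $M$ gives to $y$. By Proposition 5.2, the good points of $S$ are exactly the main points of $M$, and their names are given by $f$. So $S^*$ is $P$ with its floor duplicated. Identifying the two floors preserves twisted truth, and since $f$ is surjective, every point of $P$ is the image of some $u^*$. By Claim 2 and the validity of $\tau\varphi_0$, the formula $\sigma\varphi_0$ is twisted-true throughout $P$. Hence it is robust. ∎

## References

[1] A. Arnold, D. Niwiński, *Rudiments of μ-calculus*, North-Holland, 2001.

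[2] R. Berger, The undecidability of the domino problem, Memoirs of the AMS 66 (1966).

[3] J. R. Büchi, On a decision method in restricted second order arithmetic, in: Logic, Methodology and Philosophy of Science, Stanford University Press, 1962, pp. 1–11.

[4] J. R. Büchi, L. H. Landweber, Solving sequential conditions by finite-state strategies, Transactions of the AMS 138 (1969) 295–311.

[5] A. Chagrov, M. Zakharyaschev, *Modal Logic*, Oxford University Press, 1997.

[6] J. H. Conway, *Regular Algebra and Finite Machines*, Chapman and Hall, 1971.

[7] E. A. Emerson, C. S. Jutla, Tree automata, mu-calculus and determinacy, in: Proc. FOCS 1991, pp. 368–377.

[8] S. Enqvist, Flat modal fixpoint logics with the converse modality, arXiv:1710.04628.

[9] S. Ghilardi, S. van Gool, Monadic second order logic as the model companion of temporal logic, in: Proc. LICS 2016; arXiv:1605.01003.

[10] D. Kozen, Results on the propositional μ-calculus, Theoretical Computer Science 27 (1983) 333–354.

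[11] D. Kozen, R. Parikh, An elementary proof of the completeness of PDL, Theoretical Computer Science 14 (1981) 113–118.

[12] S. Miyano, T. Hayashi, Alternating finite automata on ω-words, Theoretical Computer Science 32 (1984) 321–330.

[13] D. Niwiński, I. Walukiewicz, Games for the μ-calculus, Theoretical Computer Science 163 (1996) 99–116.

[14] L. Santocanale, Y. Venema, Completeness for flat modal fixpoint logics, Annals of Pure and Applied Logic 162 (2010) 55–82; arXiv:0812.2390.

[15] L. Schröder, Y. Venema, Completeness of flat coalgebraic fixpoint logics, ACM Transactions on Computational Logic 19 (2018); arXiv:1004.2717.

[16] R. S. Streett, Propositional dynamic logic of looping and converse is elementarily decidable, Information and Control 54 (1982) 121–141.

[17] W. Thomas, Languages, automata, and logic, in: Handbook of Formal Languages, Vol. 3, Springer, 1997, pp. 389–455.

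[18] I. Walukiewicz, Completeness of Kozen's axiomatisation of the propositional μ-calculus, Information and Computation 157 (2000) 142–182.

[19] F. Wolter, M. Zakharyaschev, Undecidability of the unification and admissibility problems for modal and description logics, ACM Transactions on Computational Logic 9 (2008).
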